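# Minimax Regret of Partially Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially linear contextual bandit, the mean reward is a linear function of $p$ features plus an RKHS function of $q$ other features. The known regret bound is $\widetilde O((p+m)\sqrt T)$, where $m$ is the worst-case effective dimension of the kernel. We improve it to $\widetilde O(p\sqrt T+p^{1/6}\sqrt{mT})$ for the RBF and Matérn kernels, allowing adaptively chosen action sets of any size. For the RBF kernel of any bandwidth, we prove a matching lower bound once $T\gtrsim p^2+m^2$. Learning the two components together can therefore be polynomially harder than learning each separately. For Matérn kernels with smoothness $\nu\le q/2$, where the earlier bound is not sublinear, we obtain the minimax rate $\widetilde\Theta(p\sqrt T+T^{(\nu+q)/(2\nu+q)})$. This additive rate is optimal for every $\nu$ under oblivious contexts, but it is unattainable under adaptive contexts when $\nu>2q$.

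## 1 Introduction

In recommendation and adaptive treatment, a practitioner may trust a linear model for some features and have only a smoothness assumption for the others. Anonymous (2027) formalized this situation as the partially linear contextual bandit, with mean reward $\langle x,\theta_*\rangle+f_*(z)$. Their algorithm `PartLinUCB` has regret $\widetilde O((p+d_{\rm eff})\sqrt T)$, and their lower bound is the sum of a linear-bandit bound and a kernel-bandit bound.

These bounds agree up to logarithms when $d_{\rm eff}$ is polylogarithmic, as it is for an RBF kernel of fixed bandwidth. For Matérn kernels they differ by a factor of up to $\sqrt{d_{\rm eff}}$. This leaves a basic question open:

*when both components are hard to learn, is the minimax regret the sum of their separate costs?*

We show that the answer depends on the kernel and on whether contexts can react to past rewards. In the table, $m\asymp\sigma^{-q}$ for the RBF kernel of bandwidth $\sigma$, and $m\asymp T^{q/(2\nu+q)}$ for the Matérn kernel. Logarithms are omitted. The earlier upper bound is $p\sqrt T+m\sqrt T$ in every row.

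| Kernel | Contexts | New upper bound | Lower bound |
|---|---|---|---|
| RBF | adaptive | $p\sqrt T+p^{1/6}\sqrt{mT}$ | matching (new) |
| Matérn, $\nu\le q/2$ | adaptive | $p\sqrt T+\sqrt{mT}$ | matching (known) |
| Matérn, $\nu>q/2$ | adaptive | $p\sqrt T+p^{\frac{2\nu-q}{12\nu-2q}}\sqrt{mT}$ | $p\sqrt T+\sqrt{mT}+p^{1/6}T^{\frac{2\nu+3q}{4\nu+4q}}$ (last term new) |
| Either | oblivious | $p\sqrt T+\sqrt{mT}$ | matching (known) |

**Contributions.**

- **Algorithmic design.** We give a recursive estimator that divides the nonparametric contribution to the squared error of $\widehat\theta$ by a tunable factor (Theorem 1). Our algorithm `PartLinRepair` is built on it.
- **Regret guarantee.** We replace $m\sqrt T$ by at most $p^{1/6}\sqrt{mT}$ under adaptive contexts (Theorem 3), and by $\sqrt{mT}$ under oblivious contexts (Theorem 4).
- **Regret lower bound.** We prove that the exponent $1/6$ is necessary (Theorem 5). In the third row our bounds match in $T$ for fixed $p$ but not jointly in $(p,T)$. The remaining factor is $\widetilde O(T^{1/59})$.

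## 2 Related Works

**Kernelized Bandits.** With oblivious finite action sets, the layering method of Auer (2002) gives regret $\widetilde O(\sqrt{d_{\rm eff}T})$ (Chu et al., 2011; Valko et al., 2013). Applied to the additive kernel after discretizing $x$, it pays a further factor $\sqrt p$. Janz et al. (2020) treat Matérn kernels by splitting cubes, and Hu & Simchi-Levi (2026a) exploit the fact that local polynomial errors share one Sobolev norm. We use both devices. They do not suffice here, because $\theta_*$ couples all cubes.

**Adaptive Contexts.** The closest work is Jin (2026). For $d$-dimensional linear bandits with $K\le d$ adaptively chosen actions, it establishes the rate $\widetilde\Theta(K^{1/4}\sqrt{dT})$. The rate becomes $d^{3/4}\sqrt T$ for polynomially many actions and $d\sqrt T$ for unrestricted action sets. We borrow two of its ideas. One is to treat lists of repairs to an estimate as experts, a device related to Ben-David et al. (2009). The other is to plant a good action among Gaussian feature vectors. Our new estimator limits the number of repairs, and our lower bound uses $f_*$ to mask the rewards of all other actions.

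**Partially Linear Models.** Semiparametric bandits remove an action-independent nuisance by centering (Krishnamurthy et al., 2018), which does not remove $f_*(z)$. Feedback is known to hamper estimation in the presence of many nuisance parameters (Nickell, 1981; Lattimore, 2023; Lin et al., 2023). Hu & Simchi-Levi (2026b) show this for ridge confidence intervals with a linear-plus-Sobolev kernel. Those results concern estimation, whereas Theorem 5 bounds the regret of every policy. The cancellation in our estimator is a form of the passivity argument in recursive identification (Landau, 1976; Ljung, 1977).

## 3 Partially linear contextual bandits

### 3.1 Notations and definitions

We write $\|v\|_A^2=\langle v,Av\rangle$, and $\pi(h)$ for the mean of a function $h$ under a distribution $\pi$. For a function $b\ge0$, the set $[-b,b]$ consists of the functions $h$ with $|h|\le b$ pointwise. The partition of $[0,1]^q$ into cubes of side $2^{-j}$ is $\mathcal D_j$.

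Constants $c,C$ depend only on $q$ and the Matérn parameters. They never depend on $p$, $T$ or the RBF bandwidth. The notation $\widetilde O$ hides a factor $C\log^CT$.

### 3.2 Problem Setting

The horizon $T\ge3$ is known. In round $t$ the agent sees a finite nonempty set $\mathcal A_t$ of contexts $a=(x,z)\in\mathbb R^p\times[0,1]^q$. Its size is unrestricted, so infinite sets can be handled through finite nets. The agent chooses $a_t=(x_t,z_t)\in\mathcal A_t$ and observes
$$y_t=\mu(a_t)+\varepsilon_t,\qquad \mu(x,z)=\langle x,\theta_*\rangle+f_*(z).$$
Here $f_*$ lies in the RKHS $\mathcal H_k$, with feature map $\phi(z)=k(z,\cdot)$. The regret is $\mathrm{Reg}_T=\mathbb E\sum_t(\max_{\mathcal A_t}\mu-\mu(a_t))$.

**Assumption 1 (Boundedness).** $\|\theta_*\|,\|f_*\|_{\mathcal H_k},\|x\|\le1$ and $k(z,z)=1$.

**Assumption 2 (Sub-Gaussian noise).** Given the past, $\mathcal A_t$ and $a_t$, the noise $\varepsilon_t$ is 1-sub-Gaussian.

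Contexts are *adaptive* if $\mathcal A_t$ may depend on $(\theta_*,f_*)$, past actions and rewards, and private randomness. The guarantee of `PartLinUCB` covers this case. They are *oblivious* if all $\mathcal A_t$ are fixed in advance and the noises are independent.

We define the *resolution* $m=2^{qj_*}$ as follows.

- For the RBF kernel $\exp(-\|z-z'\|^2/2\sigma^2)$ with $\sigma\le1$, $j_*$ is the least $j\ge0$ with $\sqrt q\,2^{-j}\le\sigma$.
- For the Matérn kernel of smoothness $\nu$, $j_*$ is the least $j$ with $2^{qj}\ge T^{q/(2\nu+q)}$.

**Remark 1 (Effective dimension).** When $m\le T$, the worst-case value of $d_{\rm eff}=\operatorname{Tr}(K_T(K_T+I)^{-1})$ over Gram matrices $K_T$ is $\widetilde\Theta(m)$. See Appendix A.

**Lemma 1 (Local approximation).** *Let $m\le T$. For some $n_0$ with $r:=n_0^q=\widetilde O(1)$, there are linear maps $I_Q$ from $\mathcal H_k$ to the polynomials of coordinate degree below $n_0$, numbers $\epsilon_j$, and a constant $C_0$ such that, for $j\ge j_*$,*
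$$\sum_{Q\in\mathcal D_j}\|f-I_Qf\|_{L^\infty(Q)}^2\le\epsilon_j^2\|f\|_{\mathcal H_k}^2,\qquad \sum_{j\ge j_*}\epsilon_j^2\le \frac{C_0^2m}{T}.\tag{1}$$
*For the Matérn kernel, the first inequality holds for all $j\ge0$ with $\epsilon_j=C2^{-j\nu}$.*

*Proof.* See Appendix A. □

## 4 Main Results

Define
$$\alpha=\begin{cases}1/6&\text{RBF},\\ 0&\text{Matérn},\ \nu\le q/2,\\ \frac{2\nu-q}{12\nu-2q}&\text{Matérn},\ \nu>q/2,\end{cases}\qquad N_0=4p^{2\alpha},\quad D=p^2+N_0m,\quad\Delta=\sqrt{D/T}.$$
In all cases $\alpha\le1/6$. The target regret is $\widetilde O(\sqrt{DT})$. It is trivial if $D>T$, so the algorithm assumes $D\le T$. Let $\Lambda=C\log^CT$ with $C$ sufficiently large.

### 4.1 The PartLinRepair algorithm

The algorithm keeps many copies of a recursive estimator. Each copy, called an expert, applies its own list of repairs and proposes a confidence set. The algorithm combines these sets to choose an action.

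**Algorithm 1** `PartLinRepair`. For $t=1,\dots,T$:

1. Observe $\mathcal A_t$ and thin it to $\mathcal A_t'$.
2. Apply each expert's repairs. Compute the bonus (5) and the sets (6).
3. If some $a\in\mathcal A_t'$ has $b_t(a)>1$, play it. Such a round is called *forced*.
4. Otherwise draw $a_t\sim\pi_t$ as in (8), and update the expert weights by (9).
5. Update the estimators by (2) and (3), and then the windows and active cubes.

#### Reward estimation

A *filter* uses features $\varphi_t(z)$ in a Hilbert space $\mathcal K$, an acceleration $N\in[4,4T]$, and a regularizer $\lambda\ge32\sup\|\varphi_t(z)\|^2$. Write $\varphi_t=\varphi_t(z_t)$. Suppose that $f_*(z_t)=\langle\varphi_t,\xi\rangle+\rho_t$ for some $\xi\in\mathcal K$, with $|\rho_t|\le C_0$.

Start from $W_1=\lambda I$, $V_1=I_p$ and the zero map $A_1:\mathbb R^p\to\mathcal K$. With $d_t(a)=x-A_t^*\varphi_t(z)$ and $d_t=d_t(a_t)$, set
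$$\begin{aligned}&W_{t+1}=W_t+\varphi_t\otimes\varphi_t,\qquad G_t=W_{t+1}^{-1}\varphi_t,\qquad s_t=\langle\varphi_t,G_t\rangle,\\ &N_t=\min\{N,\tfrac1{8s_t}\},\qquad A_{t+1}=A_t+N_tG_td_t^\top,\qquad V_{t+1}=V_t+\tfrac{N_t}Nd_td_t^\top.\end{aligned}\tag{2}$$

The *state* $(\widehat\theta,\widehat F)$ starts at zero and tracks the target $(\theta_*,F_t)$, where $F_t=\xi+A_t\theta_*$. Its error $(\vartheta,u)=(\theta_*-\widehat\theta,F_t-\widehat F)$ is measured by
$$\|(\vartheta,u)\|_t^2=\|\vartheta\|_{V_t}^2+\|u\|_{W_t}^2/N.$$
After $a_t$ is chosen, project the state in this norm onto the slab $|\langle d_t,\widehat\theta\rangle+\langle\varphi_t,\widehat F\rangle|\le2+C_0$. Then put $\zeta_t=y_t-\langle d_t,\widehat\theta\rangle-\langle\varphi_t,\widehat F\rangle$ and update both components simultaneously:
$$\widehat\theta\leftarrow\widehat\theta+\tfrac{N_t}N\zeta_tV_{t+1}^{-1}d_t,\qquad \widehat F\leftarrow\widehat F+\big(N_t\langle d_t,\widehat\theta\rangle+\zeta_t\big)G_t.\tag{3}$$

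Before $a_t$ is chosen, the state may be *repaired*. A repair is specified by a nonzero continuous linear functional $\mathsf L$, a size $\beta$ and a sign. It adds $\pm\beta\mathsf n$ to the state, where $\mathsf n$ is the unit vector representing $\mathsf L/\|\mathsf L\|$ in the inner product of $\|\cdot\|_t$. The repair is *justified* if $\pm\mathsf L(\vartheta,u)>\beta\|\mathsf L\|$.

**Theorem 1 (Estimation error).** *Fix any nonanticipating rule that makes only justified repairs. The rule may know $(\theta_*,f_*)$. With probability at least $1-2T^{-2}$, at every moment,*
$$\|(\vartheta,u)\|_t^2+\sum_{\text{repairs so far}}\beta^2\le C\Big(p\log^2T+\sum_{i\le T}\rho_i^2+\frac{\lambda\|\xi\|^2+\log T\sum_{i\le T}s_i}N\Big).\tag{4}$$
*Moreover, $\|A_t\|\le\sqrt{NT/\lambda}$ and $\log\det V_{T+1}\le Cp\log T$ always hold.*

*Proof.* See Appendix B.1. □

**Discussion of Theorem 1.** With $N_t=1$, the vector $d_t$ would be the kernel ridge residual used by `PartLinUCB`. Our filter residualizes up to $N$ times faster. This creates a large cross term between the two errors, which the update of $\widehat F$ cancels. As a result, the nonparametric complexity in (4) is divided by $N$.

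#### Uncertainty modeling

**Two filters.** The *global filter* uses $\varphi_t=\phi$, $\lambda=32T$ and $N=4T/p$.

The *local filter* keeps a partition into active cubes, initially $\mathcal D_{j_*}$. A cube is replaced by its $2^q$ children after it has been played $\lceil T/m\rceil$ times while active. The space $\mathcal K$ has a separate block $\mathbb R^r$ for each cube that becomes active. For $z$ in the active cube $Q$, the feature $\varphi_t(z)$ is supported on block $Q$. There it lists the tensor Legendre polynomials of coordinate degree below $n_0$, orthonormal under the uniform distribution on $Q$. Thus $\|\varphi_t(z)\|\le r$, and we take $\lambda=32r^2$ and $N=N_0$.

Superscripts g and loc distinguish the two filters.

**Windows.** Let $\beta_0=\sqrt{D/p}$ and $\delta_t=\beta_0\|d_t^{\rm loc}\|_{(V_t^{\rm loc})^{-1}}$. Each active cube has a window $S$ of rounds, initially empty. When the cube is played, the round is added to $S$. If then $\sum_{i\in S}(N_0s_i^{\rm loc}+\delta_i^2)>1$, the window is emptied.

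For $a=(x,z)$, use the window and local features of the cube containing $z$ to define
$$H=T^{-3}I_r+\sum_{i\in S}\varphi_i\varphi_i^\top,\quad w_i=\varphi_t(z)^\top H^{-1}\varphi_i,\quad\omega_t(a)=\|\varphi_t(z)\|_{H^{-1}},\quad\tilde d_t(a)=x-\sum_{i\in S}w_ix_i.$$
With $b_t^{\rm g}(a)=\Lambda\sqrt p\,\|d_t^{\rm g}(a)\|_{(V_t^{\rm g})^{-1}}$, the bonus is
$$b_t(a)=b_t^{\rm g}(a)+\Lambda\Big(\Delta+\omega_t(a)+\beta_0\|\tilde d_t(a)\|_{(V_t^{\rm loc})^{-1}}\Big).\tag{5}$$

**Thinning.** A global state predicts $h(a)=\langle d_t^{\rm g}(a),\widehat\theta\rangle+\widehat F(z)$. Let $h_{t,\emptyset}$ be the prediction of the global state that is never repaired. Fix a partition of $[0,1]^q$ into $T^{O(1)}$ *cells*, within each of which $\|\phi(z)-\phi(z')\|\le1/T$. This is possible because $\phi$ is Hölder continuous for the Matérn kernel and $\sigma^{-1}$-Lipschitz for the RBF kernel. The set $\mathcal A_t'$ keeps one maximizer of $h_{t,\emptyset}+b_t^{\rm g}$ from each occupied cell.

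**Experts.** Let $j_1$ be the least $j\ge0$ with $2^{qj}\ge mp^{6\alpha-1}$. Let $j_1,\dots,j_L=j_*$ be consecutive integers, and put $m_\ell=2^{qj_\ell}$. For the RBF kernel, $L=1$.

Let $\mathcal P_0=\{0\}$. For $\ell\ge1$, let $\mathcal P_\ell$ consist of the functions on $\mathcal A_t'$ that agree, on each cube of $\mathcal D_{j_\ell}$, with a polynomial in $z$ of coordinate degree below $n_0$. These spaces are nested.

An expert $R$ of level $\ell<L$ is a list of at most $M_\ell=\lceil\Lambda D/m_{\ell+1}\rceil$ triples (round, cell, sign). Each triple requests a repair in that round, at the action $a=(x,z)$ kept in that cell. It is ignored if there is no such action or if the functional is zero.

- A level-0 expert runs a local state. It uses $\mathsf L(\vartheta,u)=\langle\tilde d_t(a),\vartheta\rangle$ with size $\beta_0$. It predicts $h_{t,R}(a)=\sum_{i\in S}w_iy_i+\langle\tilde d_t(a),\widehat\theta\rangle$.
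- An expert of level $1\le\ell<L$ runs a global state, whose prediction is $h_{t,R}$. It uses $\mathsf L(\vartheta,u)=(u-I_Qu)(z)$, where $z\in Q\in\mathcal D_{j_\ell}$, with size $\beta_\ell=\Delta\sqrt p/\epsilon_{j_\ell}$.

We assign level $L$ to the unrepaired global state $\emptyset$. After its repairs, an expert of level $\ell$ proposes
$$\mathcal S_t(R)=h_{t,R}+\mathcal P_\ell+[-b_t,b_t]\subseteq\mathbb R^{\mathcal A_t'}.\tag{6}$$

**Theorem 2 (Confidence sets).** *We always have $\sum_t\min\{1,b_t(a_t)^2\}=\widetilde O(D)$. With probability $1-O(1/T)$, there are experts $R_0,\dots,R_{L-1},R_L=\emptyset$, one at each level, such that for all $t$ and $\ell$,*
$$\mu|_{\mathcal A_t'}\in\mathcal S_t(R_\ell)\qquad\text{and}\qquad\max_{\mathcal A_t}\mu\le\max_{\mathcal A_t'}(\mu+2b_t).$$

*Proof.* See Appendix B.2. □

#### Action selection

Put $\mathcal C_t(R)=\mathcal S_t(R)\cap\mathcal S_t(\emptyset)\cap[-2,2]^{\mathcal A_t'}$. If this is empty, drop the first set, and if necessary the second. The algorithm keeps a distribution $\varpi_t$ over the experts of levels below $L$. Initially each level has mass $1/L$, spread uniformly.

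Call a tuple $(\mu',B_0,\dots,B_{L-1})$ of functions on $\mathcal A_t'$ *compatible* with a forecast $g$ if, with $B_L=0$,
$$\mu'-g-B_\ell\in\mathcal P_\ell+[-2b_t,2b_t]\qquad(0\le\ell\le L).$$
Let $\Pi_t(g)$ be the set of distributions $\pi$ on $\mathcal A_t'$ such that every compatible tuple satisfies
$$\max(\mu'+2b_t)-\pi(\mu')\le\Lambda'\Big(\pi(b_t)+\frac1\Delta\sum_{\ell<L}m_{\ell+1}\pi(B_\ell^2)\Big).\tag{7}$$
The factor $\Lambda'=\widetilde O(1)$ is specified in Appendix C.1.

In a round that is not forced, choose $\pi_t$ and functions $c_R\in\mathcal C_t(R)$ so that $g_t=\sum_R\varpi_t(R)c_R$ and $B_{t,R}=c_R-g_t$ satisfy
$$\pi_t\in\Pi_t(g_t),\qquad\pi_t\big(B_{t,R}\,(h-c_R)\big)\ge0\quad\text{for all }R\text{ and }h\in\mathcal C_t(R).\tag{8}$$
Appendix C.1 shows that this is possible. Let $\bar y_t$ be $y_t$ clipped to $[-Y,Y]$, where $Y=2+\sqrt{8\log T}$, and let $\eta=1/(16Y^2)$. Update
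$$\varpi_{t+1}(R)=\varpi_t(R)\big(1+\eta B_{t,R}(a_t)(\bar y_t-g_t(a_t))\big).\tag{9}$$
The total mass is preserved because $\sum_R\varpi_t(R)B_{t,R}=0$. In forced rounds, set $B_{t,R}=0$.

This rule combines the fixed-point idea of defensive forecasting (Vovk et al., 2005) with inverse-gap weighting on barycentric spanners (Awerbuch & Kleinberg, 2004; Foster & Rakhlin, 2020; Zhu et al., 2022).

### 4.2 Regret Upper Bound

**Theorem 3 (Adaptive contexts).** *For the RBF and Matérn kernels, `PartLinRepair` satisfies*
$$\mathrm{Reg}_T=\widetilde O\big(p\sqrt T+p^\alpha\sqrt{mT}\big).$$
*In particular, its regret is $\widetilde O(p\sqrt T+p^{1/6}\sqrt{mT})$ for both kernels. For the Matérn kernel with $\nu\le q/2$, it is $\widetilde O(p\sqrt T+T^{(\nu+q)/(2\nu+q)})$.*

**Discussion of Theorem 3.** Consider the RBF kernel, and measure costs by their contribution to $D$. Acceleration $N$ produces about $Nm$ windows. It also leaves only about $1+p/N^2$ repairs, and locating each repair costs $m$. Balancing $Nm$ against $mp/N^2$ gives $N=p^{1/3}$. For the Matérn kernel, a repair at level $\ell$ costs only $m_{\ell+1}$, which lowers the exponent. The proof is in Appendix C.

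**Theorem 4 (Oblivious contexts).** *Suppose $[0,1]^q$ has a partition into $T^{O(1)}$ cells of $\phi$-diameter at most $1/T$. Let $\gamma_T=\max\log\det(I+K_T)$. Under oblivious contexts, some policy has*
$$\mathrm{Reg}_T=\widetilde O\big(p\sqrt T+\sqrt{\gamma_TT}\big).$$
*For the RBF and Matérn kernels, this is $\widetilde O(p\sqrt T+\sqrt{mT})$.*

*Proof.* See Appendix D. □

### 4.3 Regret Lower Bound

**Theorem 5 (Regret lower bound).** *Let the noise be $\mathcal N(0,1)$ and let $T\ge Cp^2$. Under adaptive contexts, every policy has worst-case regret at least*

1. *$\Omega\big(p\sqrt T+p^{1/6}\sqrt{mT/\log T}\big)$ for the RBF kernel, if $T\ge Cm^2$. The logarithm can be dropped if $p\ge C\log^3T$.*
2. *$\Omega\big(p\sqrt T+T^{\frac{\nu+q}{2\nu+q}}+p^{1/6}T^{\frac{2\nu+3q}{4\nu+4q}}\big)$ for the Matérn kernel.*

**Discussion of Theorem 5.** The environment plants a new best arm in each of $E$ epochs. It correlates the other arms' features with the remaining uncertainty about $f_*$, so that their rewards reveal nothing about which arm was planted. Each epoch can consume a $1/E$ share of that uncertainty. Making the planted arm stand out then takes $E^2$ fresh coordinates, so $p=E^3$. The regret of $E$ separate $m$-armed problems is $\sqrt{EmT}$. The proof is in Appendix E.

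The separate minimax costs of the two components are $\widetilde\Theta(p\sqrt T)$ and $\widetilde\Theta(\sqrt{mT})$. At $p\asymp\sqrt m$, Theorem 5 exceeds their sum by $m^{1/12}$ for the RBF kernel, up to logarithms. For the Matérn kernel with $\nu>2q$, it exceeds their sum by $T^{q(\nu-2q)/(12(\nu+q)(2\nu+q))}$.

For Matérn kernels with $\nu>q/2$, Theorems 3 and 5 differ by at most $\widetilde O(m^{\alpha/2})$. With $v=2\nu/q$, the exponent of $T$ in this factor is $\frac{v-1}{4(3v-1)(v+1)}<\frac1{59}$.

## 5 Conclusion

We determined the minimax regret, up to logarithms, for RBF kernels of any bandwidth, for Matérn kernels with $\nu\le q/2$, and for all Matérn kernels under oblivious contexts, at the horizons specified in Theorem 5. Adaptive contexts can make the two components interact, at a cost of $p^{1/6}$. Two problems remain open. One is the exact joint rate in $(p,T)$ for adaptive contexts and $\nu>q/2$. The other is an efficient implementation, since `PartLinRepair` keeps exponentially many experts.

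## A Preliminaries

We use two results of Abbasi-Yadkori et al. (2011, Lemma 11 and Theorem 1). Let $U_{t+1}=U_t+v_tv_t^\top$ with $U_1\succ0$.

- *Elliptical potential:* $\sum_{t\le T}\min\{1,\|v_t\|^2_{U_t^{-1}}\}\le2\log(\det U_{T+1}/\det U_1)$.
- *Self-normalized bound:* if $v_t$ is determined before $\varepsilon_t$, then with probability at least $1-\delta$, for all $t$, $\|\sum_{i<t}v_i\varepsilon_i\|^2_{U_t^{-1}}\le2\log(1/\delta)+\log(\det U_t/\det U_1)$.

**Proof of Lemma 1.** The Matérn RKHS is the Sobolev space $H^s$ with $s=\nu+q/2$, up to equivalence of norms. Let $n_0=\lceil s\rceil$, and let $I_Q$ be the $L^2(Q)$ projection onto polynomials of total degree below $n_0$. On the unit cube, the Bramble–Hilbert inequality gives $\|f-I_Qf\|_{H^s}\le C|f|_{H^s}$, including for fractional $s$ (Dupont & Scott, 1980). Sobolev embedding and scaling then give $\|f-I_Qf\|_{L^\infty(Q)}\le C2^{-j\nu}|f|_{H^s(Q)}$. The squared seminorms over disjoint cubes sum to at most $|f|_{H^s}^2$. Finally, $2^{-2j_*\nu}=m^{-2\nu/q}\le m/T$.

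For the RBF kernel, let $n_0=q+\lceil\log_2T\rceil$. Let $I_Qf$ be the Taylor polynomial of total degree below $n_0$ at the center of $Q$. By the reproducing property, an $n$th derivative of $f$ in a unit direction is at most $\sqrt{(2n-1)!!}\,\sigma^{-n}\|f\|\le n!\,\sigma^{-n}\|f\|$. Every point of $Q\in\mathcal D_j$ is within $\sigma2^{-(j-j_*+1)}$ of its center. Hence $\epsilon_j^2=2^{qj}4^{-n_0(j-j_*+1)}$ is valid, and these numbers sum to at most $m/T$. □

**Information gain.** By (1), every $\phi(z)$ is within $\epsilon_{j_*}$ of a fixed subspace of dimension $rm$. Thus $K_T=K'+K''$ with $K',K''\succeq0$, $\operatorname{rank}K'\le rm$ and $\operatorname{Tr}K''\le C_0^2m$. It follows that
$$d_{\rm eff}\le\gamma_T\le rm\log(1+T)+C_0^2m=\widetilde O(m).$$

**Interpolation.** There are $n$ grid points at which every $v\in\mathbb R^n$ has an interpolant $f$ satisfying
$$\|f\|^2_{\mathcal H_k}\le2\|v\|^2\quad(\text{RBF},\ n\asymp m),\qquad\|f\|_{\mathcal H_k}^2\le Cn^{2\nu/q}\|v\|^2\quad(\text{Matérn, any }n).\tag{10}$$
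For the RBF kernel, a grid of spacing $C\sigma$ has Gram matrix at least $I/2$, by diagonal dominance.

For the Matérn kernel, use disjoint smooth bumps of width $h\asymp n^{-1/q}$ and heights $v_j$. Their sum has squared $H^i$ norm at most $Ch^{q-2i}\|v\|^2$ for $i=0$ and $i=\lceil s\rceil$. Interpolating between these two norms gives (10).

Repeating $\Theta(m)$ such points equally often produces $\Theta(m)$ Gram eigenvalues bounded below by a constant. This completes the justification of Remark 1.

## B Proofs for estimation and confidence sets

### B.1 Proof of Theorem 1

Since $s_t\le1/32$, we have $N_t\ge4$ and $N_ts_t\le1/8$. For any $u\in\mathcal K$ and scalar $\kappa$, writing $v=\langle\varphi_t,u\rangle$,
$$\|u+\kappa G_t\|^2_{W_{t+1}}=\|u\|_{W_t}^2+v^2+2\kappa v+s_t\kappa^2.\tag{11}$$

*Deterministic bounds.* Fix a unit vector $\theta$, and put $o=\langle x_t,\theta\rangle$. Apply (11) with $u=A_t\theta$ and $\kappa=N_t(o-v)$. The squared norm increases by at most
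$$v^2+2N_tv(o-v)+N_t(o-v)^2=v^2+N_t(o^2-v^2)\le N.$$
Hence $\|A_t\|\le\sqrt{NT/\lambda}$. It follows that $\|d_t\|\le1+2T$ and $\log\det V_{T+1}\le Cp\log T$.

*Repairs and projection.* A justified repair lowers the squared error by more than $2\beta^2-\beta^2=\beta^2$. The target lies in the slab, because
$$\langle d_t,\theta_*\rangle+\langle\varphi_t,F_t\rangle=\mu(a_t)-\rho_t.$$
So projection does not increase the error.

*The update.* After projection, let $e=\langle d_t,\vartheta\rangle$ and $v=\langle\varphi_t,u\rangle$. Then $\zeta_t=e+v+\rho_t+\varepsilon_t$. Put $l_t=\frac{N_t}N\|d_t\|^2_{V_{t+1}^{-1}}$, so that $\sum_tl_t\le\log\det V_{T+1}$.

By (3), the quantity $N\|\vartheta\|_V^2$ changes by at most $N_te^2-2N_te\zeta_t+Nl_t\zeta_t^2$. The error $u$ becomes $u+(N_te-\zeta_t)G_t$, to which (11) applies. When we add the two changes, the terms $\pm2N_tev$ cancel. Thus $N$ times the change in squared error is at most
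$$-N_te^2-v^2-2ev-2(\rho_t+\varepsilon_t)(N_te+v)+s_t(N_te-\zeta_t)^2+Nl_t\zeta_t^2.$$
Let $\chi_t=(N_te+v)/N$, which is determined before $\varepsilon_t$. We have
$$-2ev\le\tfrac12(N_te^2+v^2),\qquad s_t(N_te-\zeta_t)^2\le\tfrac14N_te^2+2s_t\zeta_t^2,\qquad N_te^2+v^2\ge\tfrac12N\chi_t^2.$$
Therefore the squared error changes by at most
$$-\chi_t^2/8-2(\rho_t+\varepsilon_t)\chi_t+\zeta_t^2(2s_t/N+l_t).$$

Now $-\chi_t^2/16-2\rho_t\chi_t\le16\rho_t^2$. The process $\exp\sum_{i\le t}(-\varepsilon_i\chi_i/16-\chi_i^2/512)$ is a supermartingale. By Ville's inequality, all partial sums of $-\chi_i^2/16-2\varepsilon_i\chi_i$ are at most $64\log T$, except with probability $T^{-2}$. Outside another event of probability $T^{-2}$, all $|\varepsilon_t|\le\sqrt{8\log T}$, and the projection then gives $\zeta_t^2\le C\log T$.

The initial squared error is at most $1+\lambda\|\xi\|^2/N$. Summing the changes proves (4). □

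### B.2 Proof of Theorem 2

**Step 1: error budgets.** For the global filter, $\xi=f_*$, $\rho_t=0$ and $s_t\le1/(32T)$. Hence $N_t=N$, and the right side of (4) is $\widetilde O(p)$. Also,
$$\|u\|_{\mathcal H_k}\le\|(\vartheta,u)\|_t/\sqrt p.\tag{12}$$

For the local filter, at most $m$ splits occur, so at most $(1+2^q)m$ cubes become active. Let block $\xi_Q$ hold the Legendre coefficients of $I_Qf_*$. Then $\|\xi_Q\|\le1+C_0$. The set of blocks is random, but this does not affect Theorem 1: its increment bound is pathwise, and $\chi_t$ involves only the current block.

Each cube is played at most $\lceil T/m\rceil$ times. By (1) and the inequality $s_t\le\log(\det W_{t+1}/\det W_t)$,
$$\sum_t\rho_t^2\le2C_0^2,\qquad\|\xi\|^2\le Cm,\qquad\sum_ts_t=\widetilde O(m).\tag{13}$$
The local right side of (4) is thus $\widetilde O(p+m/N_0)$.

**Step 2: the good lists.** At each level below $L$, consider the rule that makes justified repairs at actions of $\mathcal A_t'$ until none remains. Theorem 1 bounds its total number of repairs. We check that this number is at most $M_\ell$. The realized list is then an expert $R_\ell$, whose states coincide with those of the rule.

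At level 0 the number is
$$\widetilde O\big((p+m/N_0)/\beta_0^2\big)=\widetilde O(1+p/N_0^2)=\widetilde O(p^{1-4\alpha}).$$
Since $m_1\le1+2^qmp^{6\alpha-1}$, its product with $m_1$ is $\widetilde O(p+mp^{2\alpha})=\widetilde O(D)$.

Levels $1\le\ell<L$ occur only for the Matérn kernel. There the number is $\widetilde O(p/\beta_\ell^2)=\widetilde O(\epsilon_{j_\ell}^2/\Delta^2)$. Using $\Delta^2\ge N_0m/T$,
$$m_{\ell+1}\frac{\epsilon_{j_\ell}^2}{\Delta^2}\le\frac{Cm}{N_0}\Big(\frac m{m_\ell}\Big)^{2\nu/q-1}\le\frac{Cmp^{4\alpha}}{N_0}\le CD.$$
The middle inequality is immediate for $\nu\le q/2$. Otherwise it follows from $m/m_\ell\le p^{1-6\alpha}$ and $(1-6\alpha)(2\nu/q-1)=4\alpha$.

None of these bounds depends on $\Lambda$, so a sufficiently large $\Lambda$ accommodates all the lists.

**Step 3: validity at levels $\ell\ge1$.** A global state has
$$\mu(a)-h(a)=\langle d_t^{\rm g}(a),\vartheta\rangle+u(z).$$
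By Step 1, the first term is at most $b_t^{\rm g}(a)$ in absolute value.

For $\ell<L$, (1) and (12) show that the repair functional has norm at most $\epsilon_{j_\ell}/\sqrt p$. Once no justified repair remains, $|(u-I_Qu)(z)|\le\Delta$ on $\mathcal A_t'$. For $\ell=L$, (12) gives $\|u\|_{\mathcal H_k}=\widetilde O(1)$, so $|u-I_Qu|=\widetilde O(\Delta)$ by (1). In both cases $\mu\in\mathcal S_t(R_\ell)$.

If $a'$ is the action kept in the cell of $a$, the unrepaired state gives
$$\mu(a)\le h_{t,\emptyset}(a')+b_t^{\rm g}(a')+u(z)\le\mu(a')+2b_t^{\rm g}(a')+\|u\|_{\mathcal H_k}/T\le\mu(a')+2b_t(a').$$

**Step 4: validity at level 0.** From now on, unmarked quantities belong to the local filter. Fix $a=(x,z)$ with $z$ in the active cube $Q$. Write $\omega=\omega_t(a)$ and $\psi=\varphi_t(z)-\sum_{i\in S}w_i\varphi_i=T^{-3}H^{-1}\varphi_t(z)$. Then
$$\|w\|\le\omega,\qquad\|\psi\|\le T^{-3/2}\omega.$$
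We have
$$\mu(a)-\sum_{i\in S}w_iy_i-\langle\tilde d_t(a),\theta_*\rangle=\langle\psi,\xi_Q\rangle+(f_*-I_Qf_*)(z)-\sum_{i\in S}w_i\rho_i-\sum_{i\in S}w_i\varepsilon_i.$$
By (1) and (13), the first three terms total $O(\Delta+\omega)$.

For each possible first round of a window, apply the self-normalized bound with $\delta=T^{-3}$ to the plays of that round's cube from then on. A union bound shows that the last term is $\widetilde O(\omega)$ for all $t$ and $a$.

After the repairs of $R_0$, we also have $|\langle\tilde d_t(a),\vartheta\rangle|\le\beta_0\|\tilde d_t(a)\|_{V_t^{-1}}$ on $\mathcal A_t'$. Thus $\mu\in\mathcal S_t(R_0)$. The total failure probability is $O(L/T^2)=O(1/T)$.

**Step 5: the sum of bonuses.** Only plays of $Q$ change block $Q$. So for $i\in S$,
$$x_i=d_i+A_t^*\varphi_i-\sum_{j\in S,\,j\ge i}N_j\langle G_j,\varphi_i\rangle d_j.$$
It follows that
$$\tilde d_t(a)=d_t(a)+A_t^*\psi-\sum_{i\in S}w_id_i+\sum_{i\in S}w_i\sum_{j\in S,\,j\ge i}N_j\langle G_j,\varphi_i\rangle d_j.$$
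Measure the last three terms in the norm $\beta_0\|\cdot\|_{V_t^{-1}}$. We use $|\langle G_j,\varphi_i\rangle|\le\sqrt{s_is_j}$ for $j\ge i$, and the window condition $\sum_S(N_0s_i+\delta_i^2)\le1$.

- The term $A_t^*\psi$ contributes at most $\beta_0\|A_t\|T^{-3/2}\omega\le\omega$.
- The single sum contributes at most $\sum_i|w_i|\delta_i\le\omega$.
- The double sum contributes at most $N_0(\sum_i|w_i|\sqrt{s_i})(\sum_j\sqrt{s_j}\,\delta_j)\le\omega$.

Hence $\beta_0\|\tilde d_t(a_t)\|_{V_t^{-1}}\le\delta_t+3\omega_t(a_t)$.

At most $8N_0\sum_ts_t=\widetilde O(D)$ rounds have $N_t<N_0$. On the other rounds, the elliptical potential bound gives $\sum\min\{1,\delta_t^2\}\le2\beta_0^2\log\det V_{T+1}=\widetilde O(D)$. The number of windows is therefore at most
$$(1+2^q)m+\sum_t\min\{1,N_0s_t+\delta_t^2\}=\widetilde O(D).$$
Within each window, the same bound in dimension $r$ gives $\sum\min\{1,\omega_t(a_t)^2\}=\widetilde O(1)$. For the global filter, it gives $\sum_t\min\{1,b_t^{\rm g}(a_t)^2\}=\widetilde O(p^2)$. Since $T\Delta^2=D$, these estimates prove the first claim of the theorem. □

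## C Proof of Theorem 3

### C.1 The selection rule is well defined

Fix a round that is not forced, and drop $t$. Then $\Delta\le b\le1$.

**Lemma 2.** *For some $\Lambda'=\widetilde O(1)$, the set $\Pi(g)$ is nonempty for every $g\in[-2,2]^{\mathcal A'}$.*

*Proof.* Let $\kappa=8rL+4$, $U=g+\kappa b$ and $\Gamma(a)=\max U-U(a)+\Delta$. At each level $\ell\ge1$, group the actions by their cube in $\mathcal D_{j_\ell}$ and by the dyadic ranges of $b$ and $\Gamma$. There are at most $Jm_\ell$ groups, where $J=O(\log^2T)$.

In each group, choose at most $r$ actions whose monomial vectors form a basis of maximal volume for the group's span. By Cramer's rule, every vector in the group is a combination of these with coefficients in $[-1,1]$.

For each chosen action $a'$ at level $\ell$, add mass $\Delta/(rJLm_\ell\Gamma(a'))$ to $\pi(a')$. These masses total at most one. Put the remainder on a maximizer of $U$. Then $\max U-\pi(U)\le\Delta$.

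Take a compatible tuple, and write $\mu'-g=B_\ell+P_\ell+v_\ell$ with $P_\ell\in\mathcal P_\ell$ and $|v_\ell|\le2b$. Since $P_0=0$ and $B_L=0$,
$$\mu'-g=v_L+\sum_{\ell=1}^L(P_\ell-P_{\ell-1}).$$
Here $P_\ell-P_{\ell-1}\in\mathcal P_\ell$ and $|P_\ell-P_{\ell-1}|\le4b+E_\ell$, where $E_\ell=|B_\ell|+|B_{\ell-1}|$.

Fix $a$, and let $a_{\ell,i}$ be the chosen actions in its level-$\ell$ group. They satisfy $b(a_{\ell,i})\le2b(a)$ and $\Gamma(a_{\ell,i})\le2\Gamma(a)$. Expanding in these bases gives
$$\mu'(a)+2b(a)\le U(a)+\sum_{\ell,i}E_\ell(a_{\ell,i}).$$
Apply $E_\ell\le\frac\Gamma{2rL}+\frac{rLE_\ell^2}{2\Gamma}$ at each $a_{\ell,i}$, together with the lower bound on $\pi(a_{\ell,i})$. This yields
$$\mu'(a)+2b(a)\le U(a)+\Gamma(a)+\frac{r^2L^2J}{2\Delta}\sum_{\ell=1}^Lm_\ell\,\pi(E_\ell^2).$$
We have $U(a)+\Gamma(a)\le\pi(g)+\kappa\pi(b)+2\Delta$, and the last sum is at most $4\sum_{\ell<L}m_{\ell+1}\pi(B_\ell^2)$. Compatibility at level 0 also gives
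$$\pi(g-\mu')\le2\pi(b)+\Delta+\pi(B_0^2)/\Delta.$$
Since $\Delta\le\pi(b)$, inequality (7) holds with $\Lambda'=\kappa+6+2r^2L^2J$. □

**Lemma 3.** *Condition (8) has a solution.*

*Proof.* Index the constraints (7) by $(\mu'-g,B_0,\dots,B_{L-1})$. This index set does not depend on $g$. Each constraint is continuous in $(\pi,g)$ and affine in $\pi$. Hence $\Pi$ has a closed graph and convex values.

For $\mathbf c\in\prod_R\mathcal C(R)$, let $\bar c=\sum_R\varpi(R)c_R$. Consider the correspondence
$$(\pi,\mathbf c)\mapsto\Pi(\bar c)\times\arg\min_{\mathbf c'\in\prod_R\mathcal C(R)}\sum_R\varpi(R)\,\pi\big((c_R'-\bar c')^2\big).$$
It acts on a compact convex set, has nonempty convex values, and has a closed graph. Kakutani's theorem gives a fixed point.

The derivative of the objective with respect to $c_R(a)$ is $2\varpi(R)\pi(a)(c_R-\bar c)(a)$. Since $\varpi(R)>0$, first-order optimality gives (8). The solution set is compact, and we take a measurable selection from it. □

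### C.2 Bounding the regret

Let $X=\eta B_{t,R}(a_t)(\bar y_t-g_t(a_t))$. Since $|B_{t,R}|\le4$ and $|\bar y_t-g_t(a_t)|\le2Y$, we have $|X|\le1/4$. In particular, all weights stay positive. Clipping changes the conditional mean reward by at most $1/T$.

If $\mu\in\mathcal C_t(R)$, then (8) gives $\pi_t(B_{t,R}(\mu-g_t))\ge\pi_t(B_{t,R}^2)$. Using $(1+X)^{-1}\le1-X+2X^2$ and conditioning on the past and $\mathcal A_t$,
$$\mathbb E_t\frac{\varpi_t(R)}{\varpi_{t+1}(R)}\le1-(\eta-8\eta^2Y^2)\pi_t(B_{t,R}^2)+\frac1T\le\exp\Big(-\frac\eta2\pi_t(B_{t,R}^2)+\frac1T\Big).$$
Therefore
$$\sum_R\frac{\varpi_1(R)^2}{\varpi_{t+1}(R)}\exp\Big(\frac\eta2\sum_{i\le t}\pi_i(B_{i,R}^2)-\frac tT\Big)\mathbf 1\{\mu\in\mathcal C_i(R)\text{ for all }i\le t\}$$
is a nonnegative supermartingale starting at one. With probability at least $1-1/T$, its final value is at most $T$.

Intersect this event with that of Theorem 2. Level $\ell$ has $T^{O(M_\ell)}$ experts, so
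$$\sum_t\pi_t(B_{t,R_\ell}^2)\le\frac2\eta\Big(1+\log T+2\log\frac1{\varpi_1(R_\ell)}\Big)=\widetilde O(M_\ell).\tag{14}$$

Both $\mu$ and $c_{R_\ell}$ lie in $\mathcal S_t(R_\ell)$. By convexity, both $\mu$ and $g_t$ lie in $\mathcal S_t(\emptyset)$. Hence $(\mu,B_{t,R_0},\dots,B_{t,R_{L-1}})$ is compatible with $g_t$.

Sum (7) over the rounds that are not forced. Theorem 2, inequality (14) and $m_{\ell+1}M_\ell=\widetilde O(D)$ give
$$\sum_t\Big(\max_{\mathcal A_t}\mu-\pi_t(\mu)\Big)\le\Lambda'\sum_t\pi_t(b_t)+\widetilde O(D/\Delta).$$
On these rounds $b_t\le1$. By Theorem 2 and Cauchy–Schwarz, $\mathbb E\sum_t\pi_t(b_t)=\mathbb E\sum_tb_t(a_t)=\widetilde O(\sqrt{DT})$.

There are $\widetilde O(D)$ forced rounds, each costing at most 4. The failure events contribute $O(1)$. Since $D\le D/\Delta=\sqrt{DT}$, we conclude that $\mathrm{Reg}_T=\widetilde O(\sqrt{DT})$. □

## D Proof of Theorem 4

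Assume $p\le T$, as the claim is otherwise trivial. We use the estimator of Anonymous (2027) inside the layering scheme of Auer (2002), with a separate width for each component.

**Widths.** For a set of rounds, let $X$ be the matrix of linear features, $y$ the rewards, and $\Psi$ the evaluation operator on $\mathcal H_k$. Define
$$\Sigma=(\Psi\Psi^*+I)^{-1},\quad V=I+X^\top\Sigma X,\quad\widehat\theta=V^{-1}X^\top\Sigma y,\quad w(z)=\Sigma\Psi\phi(z),\quad\tilde x=x-X^\top w(z).$$
Also let
$$v(z)^2=\langle\phi(z),(I+\Psi^*\Psi)^{-1}\phi(z)\rangle=\|w(z)\|^2+\|\phi(z)-\Psi^*w(z)\|^2\in[\tfrac1{T+1},1].$$
The estimate $\widehat\mu(a)=\langle\tilde x,\widehat\theta\rangle+\langle w(z),y\rangle$ satisfies
$$\widehat\mu(a)-\mu(a)=\langle\tilde x,\widehat\theta-\theta_*\rangle+\langle w(z),\varepsilon\rangle+\langle\Psi^*w(z)-\phi(z),f_*\rangle.$$
The last term is at most $v(z)$ in absolute value.

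Suppose the noises are independent and 1-sub-Gaussian given the design. We have
$$V^{1/2}(\widehat\theta-\theta_*)=V^{-1/2}X^\top\Sigma(\varepsilon+\Psi f_*)-V^{-1/2}\theta_*.$$
The operators $V^{-1/2}X^\top\Sigma^{1/2}$, $\Sigma^{1/2}$ and $\Sigma^{1/2}\Psi$ are contractions. A union bound over the $p$ coordinates gives $\|\widehat\theta-\theta_*\|_V\le C\sqrt{p\log T}$.

Within a cell, $w(z)$ varies by at most $1/T$. Also $\|\varepsilon\|\le C\sqrt{T\log T}$ with high probability. A union bound over one point per cell therefore gives $|\langle w(z),\varepsilon\rangle|\le C\sqrt{\log T}\,v(z)$ for all $z$. Thus, with probability at least $1-T^{-3}$, for all $a$,
$$|\widehat\mu(a)-\mu(a)|\le b(a):=C\sqrt{\log T}\big(\sqrt p\,\|\tilde x\|_{V^{-1}}+v(z)\big).\tag{15}$$

By block inversion, adding an observation increases $V$ by $\tilde x\tilde x^\top/(1+v^2)$. It increases $\log\det(I+\Psi\Psi^*)$ by $\log(1+v^2)$. Along any sequence of additions, it follows that
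$$\sum\min\{1,b^2\}=\widetilde O(p^2+\gamma_T).\tag{16}$$

**Layers.** Keep disjoint sets of rounds $S_1,\dots,S_{\lceil\log_2T\rceil}$. In each round, start with all actions at layer $i=1$, and compute $\widehat\mu$ and $b$ from $S_i$.

- If a surviving action has $b>2^{-i}$, play the first such action and store the round in $S_i$.
- Otherwise keep the actions whose estimates are within $2^{1-i}$ of the largest, and move to the next layer.

After the last layer, play any survivor without storing the round.

The set $S_i$ and its design are functions of the noises stored in lower layers only. Conditional on that design, its own noises therefore remain independent with their original laws (Auer, 2002, Lemma 14). So (15) holds in all rounds and layers with probability $1-O(1/T)$.

On that event the best action always survives. A round stored in $S_i$ has regret at most $8\cdot2^{-i}$, and an unstored round has regret at most $4/T$. By (16), $4^{-i}|S_i|=\widetilde O(p^2+\gamma_T)$. Hence $2^{-i}|S_i|=\widetilde O(\sqrt{T(p^2+\gamma_T)})$, and summing over layers completes the proof. □

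## E Proof of Theorem 5

**Lemma 4.** *Suppose that every $v\in\mathbb R^n$ has an interpolant at $z_1,\dots,z_n$ with $\|f\|^2_{\mathcal H_k}\le(T/n^2)\|v\|^2$. If $C\log^3T\le p\le n$, every policy has worst-case regret $\Omega(p^{1/6}\sqrt{nT})$.*

*Proof.* Since $|f(z)|\le\|f\|_{\mathcal H_k}$, the hypothesis implies $n^2\le T$. Set
$$E=\lfloor p^{1/3}\rfloor,\qquad T_0=\lfloor T/E\rfloor,\qquad\tau^2=\frac n{16T},\qquad s=\frac\tau{2\sqrt E}.$$
There are $E$ epochs of $T_0$ rounds. Any remaining rounds offer a single action. We first ignore the norm constraints, extending the policy arbitrarily to unbounded contexts. Step 4 restores them.

Draw $g^0\sim\mathcal N(0,\tau^2I_n)$, and let $f_*$ be its minimum-norm interpolant. Draw independent uniform unit vectors $u_1,\dots,u_E\in\mathbb R^{E^2}$, and set
$$\theta_*=2E^{3/2}s\,(u_1,\dots,u_E,0).$$
Then $\|\theta_*\|=\tau E^{3/2}\le\sqrt{pn/(16T)}\le1$.

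Arm $j$ always has nonlinear feature $z_j$. It is *alive* in epoch $e$ if it has not been planted earlier and was played at most $4T/n$ times before the epoch. At least $n-n/4-E\ge n/2$ arms are alive, and only these are offered.

**Step 1: one epoch.** Let $\mathcal G_e$ contain the agent's history before epoch $e$, and the variables $u_i,J_i,Z^i,\Xi^i$ for $i<e$, defined below. We maintain the following invariant:

> Given $\mathcal G_e$, the values $g_j^{e-1}$ of alive arms are independent Gaussians, with means $\widehat g_j$ and variances $v_j\in[\tau^2/2,\tau^2]$.

For alive $j$, use fresh standard normals $\varsigma_j$ to define
$$Z_j^e=-\frac s{v_j}(g_j^{e-1}-\widehat g_j)+\sqrt{1-s^2/v_j}\;\varsigma_j,\qquad g_j^e=g_j^{e-1}+sZ_j^e.$$
Given $\mathcal G_e$, the variable $Z_j^e$ is standard normal, and
$$\operatorname{Cov}(Z_j^e,g_j^e)=-s+s=0,\qquad\operatorname{Var}(g_j^e)=v_j-s^2.$$
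So, on the alive arms, $Z^e$ and $g^e$ are conditionally independent. For other arms, let $Z_j^e$ be a fresh standard normal.

Draw the planted arm $J=J_e$ uniformly among alive arms, and draw fresh vectors $\Xi_j^e\sim\mathcal N(0,I_{E^2})$. Set
$$X_J^e=\|\Xi_J^e\|\,u_e,\qquad X_j^e=Z_j^eu_e+(I-u_eu_e^\top)\Xi_j^e\quad(j\ne J).$$
Throughout the epoch, arm $j$ has linear feature $(X_j^1,\dots,X_j^e,0)/(2E^{3/2})$. An alive arm $j\ne J$ then has mean reward $g_j^e$. The planted arm has mean reward $g_J^e+s(\|X_J^e\|-Z_J^e)$. The environment can generate all of this from $(\theta_*,f_*)$, the past and its own randomness.

To verify the invariant, condition further on $(u_e,J_e,Z^e,\Xi^e)$. This does not change the law of $g^e$ on the alive arms. Each reward is now one coordinate of $g^e$, plus a known shift and unit Gaussian noise.

The agent chooses arms using observed data only, so Gaussian updating preserves independence. Each play changes a variance $v$ to $v/(1+v)\ge v-\tau^4$. An arm that remains alive has therefore lost at most
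$$Es^2+(4T/n)\tau^4=\tau^2/2$$
of its initial variance. This proves the invariant.

**Step 2: the planted arm is hidden.** Condition on $\mathcal G_e$ and $J$, and consider only alive arms. Given $u_e$, the vectors $X_j^e$ for $j\ne J$ are independent standard Gaussians. They are therefore independent of $u_e$. The vector $X_J^e$ is also standard Gaussian, by polar decomposition.

All these vectors, the scalar $Z:=Z_J^e$, and $g^e$ are mutually independent. The law of $(X^e,Z,g^e)$ thus does not depend on $J$. Consequently, $J$ is still uniform given $(\mathcal G_e,X^e,Z,g^e)$.

Let $\mathcal E_e$ be the event that $|Z|\le E/4$ and that every alive arm satisfies
$$E/2\le\|X_j^e\|\le2E,\qquad|g_j^e|\le\tau\sqrt E/32.$$
Condition on values of $(\mathcal G_e,X^e,Z,g^e)$ in $\mathcal E_e$. The contexts are then fixed. If $J=j$, the mean rewards are $g^e$ with coordinate $j$ raised by
$$H_j=s(\|X_j^e\|-Z)\in\big[\tau\sqrt E/8,\ 9\tau\sqrt E/8\big].$$
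Every other arm has regret at least $\tau\sqrt E/16$. Also $H_j^2T_0\le n/8$.

**Step 3: the planted arm is rarely played.** Under this conditioning, let $\mathbb P_j$ be the law of the epoch when $J=j$. Let $\mathbb P_0$ be its law with the same contexts and no raised coordinate. If $T_j$ counts plays of $j$ in the epoch, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=H_j^2\,\mathbb E_0T_j/2$.

With $n'\ge n/2$ alive arms, Pinsker's and Jensen's inequalities give
$$\frac1{n'}\sum_j\frac{\mathbb E_jT_j}{T_0}\le\frac1{n'}+\sqrt{\frac{\max_jH_j^2\,T_0}{4n'}}\le\frac2n+\frac14\le\frac13.\tag{17}$$

**Step 4: admissibility.** Let $\mathcal E=\{\|f_*\|_{\mathcal H_k}\le1\}\cap\bigcap_e\mathcal E_e$. The interpolation hypothesis gives $\mathbb E\|f_*\|^2\le1/16$.

For each $j$, the variables $Z_j^1,\dots,Z_j^E$ are independent standard normals. Hence $g_j^e$ is a sum of two centered Gaussians, each of variance at most $\tau^2$. Markov's inequality and the Gaussian and chi-square tail bounds give
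$$\mathbb P(\mathcal E^c)\le1/16+CnEe^{-cE}\le1/8,$$
because $E$ exceeds a large multiple of $\log T$.

Modify the environment as follows. If $\|f_*\|>1$, replace $f_*$ by zero and offer a single admissible action throughout. If a linear feature would have norm above one, offer a single admissible action from then on. The modified environment satisfies Assumption 1 and agrees with the original on $\mathcal E$.

Regret is nonnegative on every path. By (17), the expected regret is at least
$$\frac{\tau\sqrt E}{16}\,ET_0\Big(\frac78-\frac13\Big)\ge\frac{\sqrt{EnT}}{256}.$$
Some fixed pair $(\theta_*,f_*)$ attains this average. □

**Completing the proof.** We use three known lower bounds, each attained with a fixed action set.

- The rescaled sign cube with $f_*=0$ gives $\Omega(p\sqrt T)$ for $T\ge p^2$ (Lattimore & Szepesvári, 2020, Theorem 24.1).
- The Matérn unit ball with $\theta_*=0$ gives $\Omega(T^{(\nu+q)/(2\nu+q)})$ (Scarlett et al., 2017).
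- Gaussian bandits with $2\le n\le T$ arms give $\Omega(\sqrt{nT})$, using mean vectors of Euclidean norm $O(\sqrt{n/T})$ (Lattimore & Szepesvári, 2020, Theorem 15.2 and its proof).

By (10), the interpolation hypothesis of Lemma 4 holds with $n\asymp m$ for the RBF kernel when $T\ge Cm^2$. For the Matérn kernel it holds with $n\asymp T^{q/(2\nu+2q)}$, for which $\sqrt{nT}\asymp T^{(2\nu+3q)/(4\nu+4q)}$.

If $C\log^3T\le p\le n$, Lemma 4 supplies the interaction term $p^{1/6}\sqrt{nT}$. If $p>n$, this term is at most $p\sqrt T$.

Finally, suppose $p<C\log^3T$, so that $p^{1/6}=O(\sqrt{\log T})$. For the RBF kernel, the claim follows from the $n$-armed bound, or from the linear bound if $n=1$. For the Matérn kernel, the interaction term is $O(T^{(\nu+q)/(2\nu+q)})$.

The largest of the applicable bounds is at least one third of their sum, which proves the theorem. □
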